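\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\vol}{\operatorname{vol}}

\title{The exact conjugate and convex envelope of nonconvex grid data\\ in linear expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given arbitrary real values on a uniform grid with $N$ nodes, we compute the conjugate and the convex envelope exactly, with their complete polyhedral subdivisions, in $O(N)$ expected time in every fixed dimension. The linear-time Legendre transform only samples the conjugate, while convex hull algorithms take $O(N\log N)$ time for two variables and longer for more variables. Our algorithm applies to any full-dimensional set of integer points, in time linear in the volume of its convex hull. It also handles nonconvex piecewise linear-quadratic functions on lattice subdivisions when no piece is strictly convex along an edge. The analysis rests on a sampling theorem: whatever the values, the lower convex hull of a random sample of the grid has expected size linear in the size of the sample.

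The lattice structure matters. After an arbitrarily small displacement of the nodes of a planar grid, the problem requires $\Omega(N\log N)$ comparisons.
\end{abstract}

\section{Introduction}\label{s:intro}

Two objects are central to computational convex analysis and to its use in global optimization: the conjugate $f^*$, which carries the dual information, and the biconjugate $f^{**}$, which is the best convex relaxation of $f$. For sorted univariate data, one pass gives both exactly. We ask whether exact computation in linear time is also possible for nonconvex functions of several variables. Applications are surveyed in~\cite{Lucet10}.

Grid data have received the most attention. The fast Legendre transform~\cite{Brenier,Corrias} and its linear-time successor~\cite{Lucet97} work one coordinate at a time. They return the values of $f^*$ on a prescribed grid of slopes, but they do not find the pieces of $f^*$. Applying them twice therefore gives only an approximation of the convex envelope~\cite{CEV}. For convex data on a planar grid with $N$ nodes, Mirebeau~\cite{Mirebeau} reaches the exact envelope with $O(N\log^2N)$ edge flips, on average over the position of the grid.

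Piecewise linear-quadratic (PLQ) functions provide a model for exact computation. Convex bivariate PLQ functions can be conjugated in linear time~\cite{HaqueLucet}, and envelopes of single nonconvex pieces are studied in~\cite{Locatelli,Goss}. Our starting point is the work of Karmarkar and Lucet~\cite{KL25}, who conjugate a nonconvex bivariate PLQ function by taking the maximum of the conjugates of its pieces. They announce a linear running time, as does their sequel on the biconjugate~\cite{KL26}. However, the timings in~\cite{KL25}, measured on a square grid, grow quadratically, and the linear bound is restated there as Conjecture~2. Proposition~\ref{p:lower} below shows that, for comparison-based algorithms, the bound fails on general triangulations even when all pieces are linear. Some structure in the domain is needed.

Geometrically, the exact problem for $d$ variables is a lower convex hull problem in $\R^{d+1}$. On a grid the output has size $O(N)$. The best published bounds that we know for such hulls are $O(N\log N)$ for $d=2$~\cite{PH}, $O(N\log^2N)$ for $d=3$~\cite{CSY}, $O(N\log^3N)$ for $d=4$~\cite{AR}, and a power of $N$ greater than one for $d\ge5$~\cite{Chan,CSY}. For $d=2$ and integer values, expected time $N2^{O(\sqrt{\log\log N})}$ is possible~\cite{CP}. Linear time is known when the nodes are the ordered vertices of a convex polygon~\cite{AGSS}. It is also known when the values lie on a paraboloid and the nodes are either random~\cite{Dwyer}, or planar with polynomially bounded integer coordinates~\cite{BM}.

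We give what is, to our knowledge, the first exact algorithm with linear expected time for arbitrary values on a multivariate grid. There are four contributions:
(1)~a sampling theorem for lower hulls over lattice points;
(2)~an algorithm for $f^*$ and $f^{**}$ that runs, in every fixed dimension, in expected time linear in the volume of the convex hull of the nodes;
(3)~as a consequence, the bound conjectured in~\cite{KL25}, in expectation, for PLQ functions without convex edges on grids, a class that contains the timing tests of that paper; and
(4)~for general planar domains, the lower bound just mentioned, together with a linear bound after preprocessing the domain.

Several tools are borrowed. Randomized incremental construction, and the counting of shallow facets by sampling, are due to Clarkson and Shor~\cite{CS}. Insertion in rounds appears in~\cite{Seidel91,ACR}. For Delaunay triangulations of nets, a linear bound on random samples is proved in~\cite{BDDG}; our sampling theorem allows arbitrary values. Its proof charges a small simplex to one of its facets, as is done when counting tetrahedra of minimum volume~\cite{DT}. Slicing a simplex along a reduced lattice basis goes back to Lenstra~\cite{Lenstra}.

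Section~\ref{s:prelim} fixes the notation. Section~\ref{s:main} contains the sampling theorem, the algorithm and its analysis. Examples follow in Section~\ref{s:examples}, and open questions in Section~\ref{s:conclusion}.

\section{Preliminaries}\label{s:prelim}

The dimension $d\ge2$ is fixed, implied constants depend only on $d$, and $\log$ has base~2. We write $I_P$ for the function equal to $0$ on $P$ and to $+\infty$ elsewhere.

Let $A\subset\Z^d$ be a set of $N$ points not contained in a hyperplane, and let $f:\R^d\to\R\cup\{+\infty\}$ have $\dom f=A$. Then
\[
 f^*(s)=\max_{a\in A}\,\bigl(s^Ta-f(a)\bigr),
\]
and $f^{**}$ is the convex envelope of $f$. The bounded faces of the epigraph of $f^{**}$ project to a polyhedral subdivision $\mathcal P$ of $\co A$. If $x$ is in the relative interior of a face $F$ of $\mathcal P$, then $F^*=\partial f^{**}(x)$ depends only on $F$ and has dimension $d-\dim F$. The map $F\mapsto F^*$ is an inclusion-reversing bijection onto the faces of the subdivision of $f^*$. In particular, each vertex $a$ of $\mathcal P$ gives one piece $s^Ta-f(a)$ of $f^*$. By \emph{computing} $f^*$ and $f^{**}$ we mean listing the faces of both subdivisions, their incidences, and the formula on every piece.

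We charge unit cost for arithmetic operations and comparisons on real numbers, and we never round a real number. If the coordinates of $A$ are bounded by $H\ge2$, we also use integers of $O(\log H)$ bits, with unit-cost arithmetic, division with remainder, array indexing and uniform random choice. Dictionaries are hash tables~\cite{CW} with their own independent randomness and constant expected time per operation.

A \emph{simplex} always has dimension $d$, and its $(d-1)$-dimensional faces are \emph{ridges}. We identify both with their vertex sets when convenient. Let $\vol$ be $d!$ times Lebesgue measure, and put $V=\vol(\co A)$. For $x\in\R^d$ write $\hat x=(x,1)$. A simplex $\sigma$ with integer vertices $v_0,\dots,v_d$ has $\vol\sigma=|\det(\hat v_0,\dots,\hat v_d)|\ge1$. For each $z\in\Z^{d+1}$, the cell
\begin{equation}\label{e:cell}
 \Bigl\{\sum_i t_i\hat v_i:\ z_i\le t_i<z_i+1\Bigr\}
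\end{equation}
contains exactly $\vol\sigma$ integer points. Taking $z=0$ shows that $\sigma$ contains fewer than $\vol\sigma$ integer points other than its vertices.

\begin{example}[Uniform grid]\label{x:grid}
After an affine change of variables, a uniform grid is $A=\prod_{i=1}^d\{1,\dots,m_i\}$ with $m_i\ge2$. Here $V=d!\prod_i(m_i-1)\le d!\,N$.
\end{example}

We surround $A$ by a simplex of comparable volume.

\begin{lemma}\label{l:enclose}
In $O(N)$ time we can translate $A$ by an integer vector and find a simplex $\Delta$ with integer vertices $W=\{w_0,\dots,w_d\}$ such that
\[
 \sum_i w_i=0,\qquad A\subset\tfrac1{d+1}\Delta,\qquad \vol\Delta=O(V).
\]
\end{lemma}

\begin{proof}
Translate so that $0\in A$. For $i=1,\dots,d$, choose $a_i\in A$ farthest from the span of $a_1,\dots,a_{i-1}$, by comparing Gram determinants. Write any $a\in A$ as $\sum_i c_ia_i$. Projection on the $i$th Gram--Schmidt direction gives $|c_i|\le1+\sum_{j>i}|c_j|$. Hence $|c_i|\le2^{d-i}$ and $\sum_i|c_i|<2^d$.

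Put $R=(d+2)2^d$, $w_i=(d+1)Ra_i$ for $i\ge1$, and $w_0=-\sum_{i\ge1}w_i$. The barycentric coordinates of $a$ in $\frac1{d+1}\Delta$ are
\[
 \beta_0=\frac{1-\sum_ic_i/R}{d+1}\ge\frac1{d+2},\qquad \beta_i=\beta_0+\frac{c_i}{R}\ge0 .
\]
Finally, $\vol\Delta=(d+1)^{d+1}R^d\,|\det(a_1,\dots,a_d)|=O(V)$.
\end{proof}

From now on $M=\vol\Delta$. Thus $N<M=O(V)$, and the last formula gives $M>2^{12}$.

Ties are removed by a symbolic perturbation. Let $g=f+\varepsilon^i$ at the $i$th point of $A$, and let $g=\omega$ on $W$, where $\omega$ is large and then $\varepsilon>0$ is small. For a simplex $\sigma$ with vertices in $A\cup W$, let $\ell_\sigma$ be the affine function equal to $g$ at these vertices. Suppose that $x\in A\cup W$ is not a vertex of $\sigma$. Then $g(x)-\ell_\sigma(x)$ is a linear combination of at most $d+2$ values of $g$. It involves a point of $A$, because $W$ is affinely independent, so it is nonzero. Its sign is found in constant time by inspecting the coefficient of $\omega$, then the contribution of $f$, then the lowest power of $\varepsilon$.

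We say that $x$ \emph{conflicts} with $\sigma$ if $g(x)<\ell_\sigma(x)$, and that $\sigma$ is \emph{admissible} if no point of $W$ conflicts with it. Let $K(\sigma)$ be the set of points of $A$ in conflict with $\sigma$, let $k(\sigma)=|K(\sigma)|$, and let $\nu(\sigma)$ be the number of vertices of $\sigma$ in $A$. For $S\subset A$, put
\[
 T(S)=\{\sigma\text{ admissible}:\ \sigma\text{ has its vertices in }S\cup W,\ K(\sigma)\cap S=\emptyset\}.
\]
These are the projections of the lower facets of $\co\{(x,g(x)):x\in S\cup W\}$, and they form a regular triangulation of $\Delta$~\cite{DRS}. In particular $T(\emptyset)=\{\Delta\}$, and always $|T(S)|\le M$.

\section{Computing Conjugates}\label{s:main}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $A\subset\Z^d$ be finite and not contained in a hyperplane, and let $f$ have domain $A$. A randomized algorithm, whose output is always correct, computes $f^*$ and $f^{**}$ in $O(\vol(\co A))$ expected time. On a uniform grid with $N$ nodes, the expected time is $O(N)$.
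\end{theorem}

The expectation is over the choices of the algorithm only; nothing is assumed about the values of $f$.

We will build $T(A)$ by inserting points in random order. The bound $|T(S)|\le M$ is too weak for this purpose, since a sample of density $p$ should cost only $O(pM)$. We first show that it does.

Given a simplex with vertices $v_0,\dots,v_d$, write $0=\sum_i\mu_iv_i$ with $\sum_i\mu_i=1$. We call $v_i$ a \emph{pivot} if $|\mu_i|=\max_j|\mu_j|$. The origin need not lie in the simplex. A simplex of small volume is almost determined by the ridge opposite a pivot.

\begin{lemma}\label{l:pivot}
\textup{(i)} Let $\tau$ be a set of $d$ integer points and let $\theta>0$. There are at most $3\cdot5^d\theta$ integer points $b$ for which $\tau\cup\{b\}$ is a simplex of volume at most $\theta$ having $b$ as a pivot.

\textup{(ii)} If a simplex $\sigma\ne\Delta$ has its vertices in $A\cup W$, then its pivots belong to $A$.
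\end{lemma}

\begin{proof}
(i) Let $\tau=\{v_1,\dots,v_d\}$ and $e=(0,\dots,0,1)$. For each such $b$, with barycentric coefficient $\mu\ne0$, we have
\[
 \hat b=e/\mu-\sum_{i=1}^dc_i\hat v_i,\qquad |c_i|\le1 .
\]
The volume of $\tau\cup\{b\}$ is therefore $|\det(e,\hat v_1,\dots,\hat v_d)|/|\mu|$. If there is any such point, choose one, $b'$, giving the largest volume, and denote its coefficients by $\mu'$ and $c_i'$. Then $t=\mu'/\mu$ satisfies $|t|\le1$, and
\[
 \hat b=t\,\hat b'+\sum_{i=1}^d(tc_i'-c_i)\hat v_i .
\]
In the basis $\hat b',\hat v_1,\dots,\hat v_d$, the coordinates of $\hat b$ lie in $[-1,1]\times[-2,2]^d$. This box is covered by $3\cdot5^d$ cells~\eqref{e:cell}, each containing at most $\theta$ integer points.

(ii) Suppose that $w_i$ is a pivot, with coefficient $\mu$. Some $w_r$ is not a vertex of $\sigma$. Let $\psi$ be the affine function equal to $1$ at $w_i$, to $-1$ at $w_r$, and to $0$ on the rest of $W$. By Lemma~\ref{l:enclose}, $\psi(0)=0$ and $|\psi|\le1/(d+1)$ on $A$. Applying $\psi$ to $0=\sum_j\mu_jv_j$ gives $|\mu|\le d|\mu|/(d+1)$, a contradiction.
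\end{proof}

\begin{theorem}[Sampling theorem]\label{t:sample}
Let $S$ contain each point of $A$ independently with probability $p\in(0,1]$. Then
\[
 \E\,|T(S)|\le2+24(d+1)5^d\,pM .
\]
\end{theorem}

\begin{proof}
Since $|T(S)|\le M$, we may assume $p\le1/2$. Put $\varphi=\E|T(S)|$ and $\theta=1/(12(d+1)5^dp)$. At most $M/\theta$ simplices of $T(S)$ have volume greater than $\theta$. By Lemma~\ref{l:pivot}(ii), each remaining simplex other than $\Delta$ has the form $\sigma=\tau\cup\{b\}$ with a pivot $b\in A$.

Fix $\tau$ and $b$. If $\sigma\in T(S)$, then $b\in S$. Moreover, $\ell_\sigma$ equals $g$ on $\tau$ and is less than $g$ on the rest of $(S\setminus\{b\})\cup W$, so $\tau$ is a ridge of $T(S\setminus\{b\})$. This last event is independent of whether $b\in S$. Hence
\begin{align*}
 \Pr[\sigma\in T(S)]&\le p\,\Pr[\tau\text{ is a ridge of }T(S\setminus\{b\})]\\
 &=\frac p{1-p}\,\Pr[b\notin S\text{ and }\tau\text{ is a ridge of }T(S)]\\
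 &\le2p\,\Pr[\tau\text{ is a ridge of }T(S)].
\end{align*}
Sum over $b$ using Lemma~\ref{l:pivot}(i), and then over $\tau$. Since $T(S)$ has at most $(d+1)|T(S)|$ ridges,
\[
 \varphi\le1+M/\theta+2p\cdot3\cdot5^d\theta\cdot(d+1)\varphi=1+M/\theta+\varphi/2 .\qedhere
\]
\end{proof}

The argument of Clarkson and Shor~\cite{CS} now bounds the number of simplices with few conflicts.

\begin{corollary}\label{c:shallow}
For $0\le\nu\le d+1$ and $1\le\kappa\le2M$, there are $O(M\kappa^{\nu-1})$ admissible simplices with $\nu(\sigma)=\nu$ and $k(\sigma)\le\kappa$.
\end{corollary}

\begin{proof}
Take $p=1/(2\kappa)$. Each such simplex belongs to $T(S)$ with probability at least $p^\nu(1-p)^\kappa\ge p^\nu/2$, while $\E|T(S)|=O(M/\kappa)$.
\end{proof}

\subsection{Algorithm}\label{s:alg}

Let $J=\lceil\log\log M\rceil$, so that $\log M\le2^J<2\log M$. The algorithm has three steps.
\begin{enumerate}
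\item Compute $\Delta$ and give each point of $A$ a random \emph{level} in $\{0,\dots,J\}$. Let $B_j$ be the set of points of level $j$, and write $T_j=T(B_j\cup\dots\cup B_J)$ and $T_{J+1}=\{\Delta\}$.
\item For $j=J,J-1,\dots,0$:
 \begin{enumerate}
 \item find, for each point of $B_j$, a simplex of $T_{j+1}$ containing it;
 \item insert the points of $B_j$ in uniformly random order to obtain $T_j$.
 \end{enumerate}
\item Deduce $f^*$ and $f^{**}$ from $T_0=T(A)$.
\end{enumerate}

The delicate part is Step~2a. Searching for each point separately would cost a logarithmic factor. Scanning every integer point of every simplex would cost $M$ in each round. We choose the levels so that a scan can jump directly to the points it needs.

\subsubsection{Step 1}

Choose $q$ uniformly among the primes in $[M^{1/4},2M^{1/4}]$, which we list with a sieve. Choose $u$ uniformly in $\Z_q^d$, and set $h(x)=u^Tx\bmod q$. Give the residues $y\in\Z_q$ independent colors $\chi(y)$ with
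\[
 \Pr[\chi(y)=j]=\frac{2^{-j-1}}{1-2^{-J}},\qquad 0\le j<J .
\]
The \emph{color} of an integer point $x$ is $\chi(h(x))$. Each $a\in A$ receives level $J$ with probability $2^{-J}$, independently of all other choices. Otherwise its level is its color.

For all $j<J$ and $y,z\in\Z_q$, tabulate the least $i\in\{0,\dots,q-1\}$ such that $\chi(y+iz)=j$, or record that none exists. This takes $O(Jq^3)=O(M)$ time. Because $h$ is linear, the table lets us list the points of color $j$ in any \emph{progression} $\{x+iz:0\le i<r\}$, with $x,z\in\Z^d$, in constant time plus constant time per point listed. We also store $A$ and its levels in a dictionary.

\subsubsection{Step 2a}

For a simplex $\sigma$, let $\sigma^\circ$ be the set of points $x$ such that $x+(\eta,\eta^2,\dots,\eta^d)$ is interior to $\sigma$ for all small $\eta>0$. This set is defined by the $d+1$ inequalities of $\sigma$, some of them made strict. In a triangulation of $\Delta$, the sets $\sigma^\circ$ are disjoint and cover the interior of $\Delta$.

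\begin{lemma}\label{l:scan}
Let $\sigma$ be a simplex with integer vertices in $\Delta$, and let $D=\vol\sigma$. In $O(D^{1-1/d})$ time we can partition $\sigma^\circ\cap\Z^d$ into $O(D^{1-1/d})$ progressions. The same holds for $\sigma\cap\Z^d$.
\end{lemma}

\begin{proof}
Let $G$ have columns $v_i-v_0$, where $v_0,\dots,v_d$ are the vertices. The map $x\mapsto G^{-1}(x-v_0)$ sends $\sigma$ to $\co\{0,e_1,\dots,e_d\}$. It sends $\Z^d$ to a lattice $\Lambda\supset\Z^d$ of determinant $1/D$.

The integer lattice $D\Lambda$ is generated by the vectors $De_i$ and by the columns of $DG^{-1}$ reduced modulo $D$. These generators are found in constant time and have $O(\log(2D))$ bits, however long the edges of $\sigma$ are. Hermite normal form and basis reduction~\cite{LLL,Schrijver} then give, in time polynomial in $\log(2D)$, a basis $b_1,\dots,b_d$ of $\Lambda$ with
\[
 1/D\le\prod_i\|b_i\|=O(1/D).
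\]
Let $b_1$ be the shortest basis vector, so $\|b_1\|=O(D^{-1/d})$.

Express $e_1,\dots,e_d$ in this basis, and let $\rho_i$ be the largest absolute value of their $i$th coordinates. It is a positive integer. Cramer's rule and Hadamard's inequality give $\rho_i=O(1/\|b_i\|)$. Every point $\sum_iz_ib_i$ of $\co\{0,e_1,\dots,e_d\}$ satisfies $|z_i|\le\rho_i$. The number of integer choices for $(z_2,\dots,z_d)$ is thus at most
\[
 \prod_{i\ge2}3\rho_i=O(D\|b_1\|)=O(D^{1-1/d}).
\]
For each choice, the feasible integers $z_1$ form an interval, found in constant time. Mapping back gives the progressions.
\end{proof}

For $j=J$, Step~2a is trivial. For $j<J$, apply Lemma~\ref{l:scan} to each $\sigma\in T_{j+1}$, list the points of color $j$ in each progression, and keep those that belong to $B_j$.

\begin{proposition}\label{p:locate}
Over all rounds, Step~2a takes time
\[
 O\Bigl(M+M^{1-1/d}\sum_{j=1}^{J}|T_j|^{1/d}\Bigr).
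\]
\end{proposition}

\begin{proof}
An integer point of $\Delta$ has one color, so it is listed at most once in the whole execution. The remaining work on $T_j$ is proportional to $\sum_{\sigma\in T_j}(\vol\sigma)^{1-1/d}$. By H\"older's inequality, this is at most $|T_j|^{1/d}M^{1-1/d}$.
\end{proof}

\subsubsection{Step 2b}

We use two standard facts about incremental hulls~\cite{Edelsbrunner}. First, the simplices of $T(S)$ that conflict with a point $v\in A\setminus S$ are connected through ridges. Second, $T(S\cup\{v\})$ is obtained by deleting these simplices and joining $v$ to every \emph{horizon} ridge, that is, every ridge belonging to exactly one deleted simplex.

For an admissible $\sigma$, let $c(\sigma)$ be the number of points of $K(\sigma)$ that have the highest level occurring in $K(\sigma)$, with $c(\sigma)=0$ if $K(\sigma)$ is empty. Put $X_\sigma=1+c(\sigma)$ if $\sigma$ belongs to the triangulation at some time, and $X_\sigma=0$ otherwise.

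\begin{proposition}\label{p:insert}
Over all rounds, Step~2b takes time $O(N+\sum_\sigma X_\sigma)$.
\end{proposition}

\begin{proof}
In round $j$, each uninserted point of $B_j$ keeps a pointer to one simplex in conflict with it, and each simplex lists the points that point to it. A point with no conflict lies above the lower hull. It remains there, so we discard it. Since the lower hull is the graph of $\max_\sigma\ell_\sigma$ over $\Delta$, a point with any conflict also conflicts with a simplex containing it. Step~2a therefore initializes the pointers.

To insert $v$, find its conflicting simplices by graph search and create the new simplices. Their adjacencies are found with a dictionary of ridges. This work is proportional to the number of simplices deleted and created.

It remains to update the pointers. Suppose that a new simplex $\sigma'$ is built on a ridge $\tau$ between a deleted simplex $\sigma$ and a surviving simplex $\sigma''$. The three affine functions agree on $\tau$, and $\ell_{\sigma''}(v)<\ell_{\sigma'}(v)<\ell_\sigma(v)$. Hence $\ell_{\sigma'}$ is a convex combination of the other two, and
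\begin{equation}\label{e:inherit}
 K(\sigma')\subset K(\sigma)\cup K(\sigma'').
\end{equation}
If $\tau$ is on the boundary of $\Delta$, then $\ell_{\sigma'}\le\ell_\sigma$ on $\Delta$, and \eqref{e:inherit} holds without its last term.

Let $x$ point to a deleted simplex. Starting there, explore the deleted simplices in conflict with $x$. At each of their horizon ridges, test $x$ against the new simplex and the surviving simplex, if any. A conflict found in this way gives the new pointer. If no surviving simplex in conflict is found, then by connectedness we have explored all the old conflicts of $x$. By~\eqref{e:inherit}, we have then tested every new simplex that can conflict with $x$. So $x$ may be discarded when all tests fail.

Each deleted simplex $\sigma$ is explored at most once for each point of $K(\sigma)\cap B_j$. It is deleted when the first point of $K(\sigma)$ is inserted, so $|K(\sigma)\cap B_j|=c(\sigma)$.
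\end{proof}

\subsubsection{Step 3}

We now remove the auxiliary vertices and the perturbation.

\begin{proposition}\label{p:output}
From $T(A)$ we can compute $f^*$ and $f^{**}$ in $O(|T(A)|)$ time, and the values of $f^{**}$ at all integer points of $\co A$ in $O(M)$ time.
\end{proposition}

\begin{proof}
Let $T'$ consist of the simplices of $T(A)$ with no vertex in $W$. Since $\omega$ is large, every simplex with vertices in $A$ is admissible. So $T'$ is the regular triangulation of $\co A$ defined by $g$ on $A$. For $\sigma\in T'$, let $f_\sigma$ be the affine function interpolating $f$ at its vertices, and let $s_\sigma$ be its gradient. Letting $\varepsilon\to0$ gives $f_\sigma\le f$ on $A$, so $f_\sigma\le f^{**}$. Convexity gives the reverse inequality on $\sigma$. Thus $f^{**}=f_\sigma$ on $\sigma$, and $T'$ refines $\mathcal P$. The values at integer points follow from Lemma~\ref{l:scan}, since $\sigma$ contains at most $\vol\sigma+d$ such points.

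To recover $\mathcal P$, call a ridge of $T'$ a \emph{crease} if it lies on the boundary of $\co A$ or separates two different functions $f_\sigma$. For a face $\tau$ of $T'$, let $F(\tau)$ be the smallest face of $\mathcal P$ containing it. Then
\[
 F(\tau)^*=\co\{s_\sigma:\sigma\supset\tau\}+\cone\{\text{outer normals of the boundary ridges containing }\tau\}.
\]
The simplices containing $\tau$ are connected through ridges containing $\tau$. Hence the direction space of $F(\tau)^*$ is spanned by the normals of the creases containing $\tau$, and their rank is $d-\dim F(\tau)$. Each crease has $O(1)$ faces, so all these ranks are found in $O(|T'|)$ time.

Call $\tau$ \emph{full} if $\dim\tau=\dim F(\tau)$. Each $r$-dimensional face of $\mathcal P$ is triangulated by full $r$-dimensional faces of $T'$. Link each such face to those of its $(r-1)$-dimensional faces $\tau'$ for which $\dim F(\tau')=r$. The connected components of this graph correspond to the $r$-dimensional faces of $\mathcal P$. Moreover, $F'$ is a facet of $F$ exactly when some full face in the component of $F'$ is a facet of a full face in the component of $F$. This gives $\mathcal P$ in linear time, and duality gives the subdivision of $f^*$. The piece of $f^*$ associated with a vertex $a$ is defined by the inequalities $s^T(b-a)\le f(b)-f(a)$, one for each edge $ab$ of $\mathcal P$.
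\end{proof}

\subsection{Running time}\label{s:time}

The levels are not independent, so we compare the algorithm with a \emph{reference model}. In that model, the points receive independent times $t(a)$, uniform in $(0,1)$. The level of $a$ is $\min\{J,\lfloor\log(1/t(a))\rfloor\}$, and points are inserted by increasing time. A single level has the same distribution as in the algorithm, and the order within each level is again uniform. We write $\E_0$ for expectation in this model. All sums over $\sigma$ range over admissible simplices.

\begin{lemma}\label{l:reference}
We have $\E_0\sum_\sigma X_\sigma=O(M)$, and $\E_0|T_j|=O(2^{-j}M)$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
The second bound is Theorem~\ref{t:sample} with $p=2^{-j}$. For the first, fix $\sigma$ and write $\nu=\nu(\sigma)$ and $k=k(\sigma)$. Suppose $k\ge1$, and condition on the earliest point of $K(\sigma)$ and on its time $t_0$. The simplex appears exactly when its $\nu$ vertices in $A$ come earlier, which has probability $t_0^\nu$. Independently, the other points of $K(\sigma)$ have uniform times in $(t_0,1)$. Such a point can share the level of the earliest one only if its time is at most $\max\{2t_0,2^{-J}\}$. This has probability at most $2t_0+2^{-J}$.

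For integers $r\ge0$ we have $\E_0t_0^r=r!\,k!/(k+r)!\le r!/(k+1)^r$. Therefore
\[
 \E_0X_\sigma\le\E_0\bigl[t_0^\nu(2+2kt_0+k2^{-J})\bigr]
 =O\bigl((k+1)^{-\nu}(1+k2^{-J})\bigr).
\]
The final bound also holds for $k=0$. By Corollary~\ref{c:shallow}, the simplices with $2^i\le k+1<2^{i+1}$ contribute $O(M(2^{-i}+2^{-J}))$ in total. Sum over $0\le i\le\log M$ and use $2^J\ge\log M$.
\end{proof}

The comparison of the two models splits into two cases. A simplex with few conflicts involves too few points for the hash function to collide often. A simplex with many conflicts almost always has one at level $J$, where the choices are independent.

\begin{lemma}\label{l:transfer}
The bounds of Lemma~\ref{l:reference} also hold for the algorithm.
\end{lemma}

\begin{proof}
Let $Y_\sigma$ be either $X_\sigma$ or, for a fixed $j\le J$, the $0$--$1$ variable that records whether $\sigma\in T_j$. Let $U(\sigma)$ consist of $K(\sigma)$ and the vertices of $\sigma$ in $A$. In both cases, $0\le Y_\sigma\le1+k(\sigma)$, and $Y_\sigma$ is determined by the levels and the relative order of the points of $U(\sigma)$. We prove
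\begin{equation}\label{e:transfer}
 \E\sum_\sigma Y_\sigma\le\E_0\sum_\sigma Y_\sigma+O(M^{4/5}).
\end{equation}
This suffices, because $2^{-j}M\ge M/(2\log M)$.

Consider distinct $a,b\in A$. The greatest common divisor of the coordinates of $a-b$ is less than the number of integer points on the segment $ab$, hence less than $M$. So at most four of the candidate primes divide it. By Chebyshev's estimates there are $\Omega(M^{1/4}/\log M)$ candidates. For a prime $q$ that does not divide it, $h(a)=h(b)$ has probability $1/q$. Thus
\[
 \Pr[h(a)=h(b)]=O(M^{-1/4}\log M).
\]

Put $\kappa=\log^3M\le M$, and first suppose $k(\sigma)\le\kappa$. Conditional on any $h$ that is injective on $U(\sigma)$, the levels and the order on $U(\sigma)$ have the reference distribution. The probability that $h$ is not injective there is $O(\kappa^2M^{-1/4}\log M)$. Corollary~\ref{c:shallow} allows $O(M\kappa^d)$ such simplices. Their total excess in~\eqref{e:transfer} is $O(M^{3/4}\kappa^{d+3}\log M)=O(M^{4/5})$.

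Now suppose $k(\sigma)>\kappa$. If $K(\sigma)$ meets $B_J$, then $Y_\sigma$ is determined by $B_J$ and its order, which have the same distribution in both models. The probability that $K(\sigma)$ misses $B_J$ is at most
\[
 \exp(-\kappa2^{-J})\le\exp(-\tfrac12\log^2M).
\]
There are $O(M^{d+1})$ simplices, and $Y_\sigma\le M$. The total excess in this case is $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For every outcome of the random choices, Step~2 produces $T(A)$, so the output is correct. Steps~1 and~3 take $O(M)$ expected time. So does Step~2b, by Proposition~\ref{p:insert} and Lemma~\ref{l:transfer}. By Proposition~\ref{p:locate}, Jensen's inequality and Lemma~\ref{l:transfer}, the expected time of Step~2a is
\[
 O\Bigl(M+M^{1-1/d}\sum_{j=1}^J(\E|T_j|)^{1/d}\Bigr)=O\Bigl(M\sum_{j\ge0}2^{-j/d}\Bigr)=O(M).
\]
Finally, $M=O(V)$, and Example~\ref{x:grid} gives the statement for grids.
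\end{proof}

\subsection{Piecewise functions and other domains}\label{s:other}

A continuous function on a polytope is \emph{edge-concave} if it is concave on every segment parallel to an edge. For a quadratic function, this says that it is not strictly convex along any edge; in the terminology of~\cite{KL25,KL26}, the piece has no convex edge. Linear pieces, concave pieces, and multilinear pieces on axis-parallel boxes are all edge-concave. The reduction to vertices used below is due to Tardella~\cite{Tardella}.

\begin{corollary}\label{c:plq}
Let $f=\min_{i\le n}(f_i+I_{P_i})$, where each $P_i$ is a $d$-dimensional polytope given by its integer vertices, and each $f_i$ is edge-concave on $P_i$ and can be evaluated in constant time. Let $L$ be the total length of the vertex lists. Then $f^*$ and $f^{**}$ can be computed in $O(L+\vol(\co\dom f))$ expected time. This is $O(n)$ if the $P_i$ are the cells of a uniform grid on a box, or if they triangulate a polytope and all have $\vol P_i=1$.
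\end{corollary}

\begin{proof}
Choose a maximizer of $s^Tx-f_i(x)$ over $P_i$ in a face of least dimension. If that face is not a vertex, take its chord through the maximizer parallel to one of its edges. The objective is convex on this chord, so an endpoint is a maximizer in a smaller face, a contradiction. Thus $f$ has the same conjugate as the function $a\mapsto\min\{f_i(a):a\text{ is a vertex of }P_i\}$. Apply Theorem~\ref{t:main}.
\end{proof}

The nodes cannot be replaced by points that are merely close to a grid. The proof is a reduction from sorting, in the spirit of the lower bounds for partially sorted input in~\cite{Seidel85,DL}.

\begin{proposition}\label{p:lower}
Let $N=m^2$ and $0<\delta<1$. In the standard triangulation of the grid $\{1,\dots,m\}^2$, move each node $(i,j)$ with $1<i<m$ to $(i+\xi_{ij},j)$, where $0<\xi_{ij}<\delta$. Let $f$ be the piecewise linear interpolant of $(x,y)\mapsto x^2$ on the resulting triangulation of $[1,m]^2$. Every always-correct algorithm that computes $f^*$ or $f^{**}$, and handles real numbers only by arithmetic operations and comparisons, makes $\Omega(N\log N)$ comparisons in expectation on some such input.
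\end{proposition}

\begin{proof}
Fix $m(m-2)$ algebraically independent numbers in $(0,\delta)$. Assign $m$ of them to each inner column, and permute them independently and uniformly within columns. This gives $(m!)^{m-2}$ equally likely inputs.

A moved node with abscissa $\alpha$ is the only node at which $(x-\alpha)^2$ vanishes, so it is a vertex of $\mathcal P$. Suppose that two moved nodes have consecutive abscissas $\alpha<\beta$. Then $(x-\alpha)(x-\beta)$ vanishes at these nodes and is positive at all others, so they span an edge of $\mathcal P$. The successor of a moved node is therefore its neighbor with the least larger abscissa. As $\mathcal P$ is planar, $O(N)$ further comparisons sort all columns.

Fix the random choices of the algorithm. The outcomes of its comparisons determine every output number as a rational function of the $\xi_{ij}$. By algebraic independence, they also determine which node each output vertex, or each piece of $f^*$, represents. With the further comparisons, we obtain a ternary decision tree that distinguishes all the inputs. Its average depth is at least $(m-2)\log_3(m!)=\Omega(N\log N)$. Averaging over the random choices completes the proof.
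\end{proof}

In the plane, the extra cost of a general domain need only be paid once. The preprocessing model is analogous to the one used for planar hulls in~\cite{EM}.

\begin{theorem}\label{t:fixed}
Let $A\subset\R^2$ be any set of $N$ points, not all collinear. After $O(N^4)$ randomized preprocessing of $A$, we can compute $f^*$ and $f^{**}$ in $O(N)$ expected time for any $f$ with domain $A$ chosen independently of the random choices.
\end{theorem}

\begin{proof}
Let $\Delta$ be any triangle with $A$ in its interior, and now put $M=N+1$. Euler's formula gives $|T(S)|\le2|S|+1$. This replaces Theorem~\ref{t:sample}, so Corollary~\ref{c:shallow} and Lemma~\ref{l:reference} remain valid. During preprocessing, draw independent levels as in the reference model. For each triangle $\sigma$ with vertices in $A\cup W$ and each $j$, store the list $B_j\cap\sigma^\circ$ in an array. Step~2a then takes $O(|T_{j+1}|+|B_j|)$ time in round $j$, for an expected total of $O(N)$. Step~2b and the construction of the subdivisions in Step~3 do not use integrality.
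\end{proof}

By the proof of Corollary~\ref{c:plq}, Theorem~\ref{t:fixed} extends to PLQ functions without convex edges on any fixed planar triangulation.

\section{Examples}\label{s:examples}

\begin{example}[Bilinear pieces]
The timing tests of~\cite{KL25} divide a square into $m^2$ cells and use the function $xy$ on each. No edge is convex, so Corollary~\ref{c:plq} gives expected time $O(m^2)$, linear in the number of edges. The same bound holds when every cell has its own function $\alpha xy+\beta x+\gamma y+\delta$. In particular, it holds for every bilinear finite element function on the grid.
\end{example}

\begin{example}[Long edges]
Let $f(x,y)=(y-\sqrt2\,x)^2$ on an $m\times m$ grid. As in Proposition~\ref{p:lower}, nodes with consecutive values of $y-\sqrt2\,x$ span an edge of $\mathcal P$. These $m^2$ values lie in an interval of length $O(m)$, so at least half of the gaps are $O(1/m)$. A nonzero integer vector $(a,b)$ satisfies $|b-\sqrt2\,a|\,|b+\sqrt2\,a|\ge1$. Hence $\Omega(N)$ edges have extent $\Omega(\sqrt N)$ in both coordinates. No stencil of bounded radius contains these edges, and scanning the triangles row by row takes $\Omega(N^{3/2})$ time. This is why Lemma~\ref{l:scan} chooses a direction for each simplex.
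\end{example}

\begin{example}[Moreau envelopes and power diagrams]
For grid data $f$ and $\lambda>0$,
\[
 \min_{a\in A}\Bigl(f(a)+\frac{\|x-a\|^2}{2\lambda}\Bigr)
 =\frac{\|x\|^2}{2\lambda}-\frac1\lambda\Bigl(\lambda f+\tfrac12\|\cdot\|^2\Bigr)^*(x).
\]
The Moreau envelope on the left is a PLQ function, in general nonconvex. Theorem~\ref{t:main} computes it exactly, on all of $\R^d$, in $O(N)$ expected time. Equivalently, it computes the power diagram of the grid nodes with arbitrary weights.
\end{example}

\begin{example}[Tropical hypersurfaces]
A tropical polynomial with exponent set $A$ is a function of the form $f^*$, and its hypersurface is the set where $f^*$ is not differentiable. When the Newton polytope $\co A$ is full-dimensional, Theorem~\ref{t:main} constructs the hypersurface in expected time linear in its volume. For dense polynomials in a fixed number of variables, this is linear in the number of coefficients.
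\end{example}

\section{Conclusion}\label{s:conclusion}

On a uniform grid of any fixed dimension, the exact conjugate and convex envelope cost, in expectation, only a constant factor more than reading the data. The lattice is used twice. It limits the number of ways to complete a ridge to a small simplex, which keeps random samples cheap. It also lets us locate a sparse sample along arithmetic progressions. Proposition~\ref{p:lower} shows that closeness to a lattice is not a substitute.

\subsection{Future Work}

The algorithm has not been implemented, and the constants in our analysis grow rapidly with $d$. We do not know a deterministic linear-time algorithm, even for $d=2$. Pieces with convex edges are outside the scope of Corollary~\ref{c:plq}, since their conjugates are not polyhedral.

Nonuniform product grids $X\times Y$ are another natural case. If $|X|=|Y|=m$ and all sums $x+y$ are distinct, the conjugate of $(x+y)^2$ on such a grid reveals their order after $O(m^2)$ further comparisons. A linear-time algorithm without preprocessing would therefore solve these instances of the $X+Y$ sorting problem~\cite{Fredman} in $O(m^2)$ time.

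\end{document}
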